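# The Distance Between Experts: Tight Exploitability Lower Bounds Are ∃ℝ-Complete in Bimatrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Bergerault, Cevher and Mehr (2026) introduced $m_\rho(G,\epsilon)$, the smallest Nash gap of a policy whose occupancy measure is at distance $\epsilon$ from that of an equilibrium expert, and stated that computing it is PPAD-hard. We determine its complexity. For every fixed rational $\epsilon\in(0,2)$, deciding whether $m_\rho(G,\epsilon)=0$ is complete for the existential theory of the reals, already with two players and one state. The same question for the Behavioral Cloning error is only NP-complete. Unconditionally, $m_\rho$ takes every positive algebraic value up to a rational factor, and it can be positive yet doubly exponentially small. Finally, as the action sets grow, the largest possible value of $m_\rho$ tends to $\phi(\epsilon)=2-2\sqrt{1-\epsilon/2}$, and it is NP-hard to distinguish $m_\rho=0$ from $m_\rho\ge(1-O(\epsilon))\phi(\epsilon)$.

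## 1 Introduction

In multi-agent imitation learning, a learner fits a policy to demonstrations of a Nash equilibrium. Training controls an imitation error, such as the distance between occupancy measures. The quantity of interest is the Nash gap, which measures how much a player gains by deviating from the learned policy.

Bergerault et al. (2026) ask which bounds relating the two are *tractable*, that is, computable in polynomial time. They define the tight lower bound $m_\rho$ and relate its difficulty to that of finding an equilibrium (their Theorem 3 and Corollary 2). This leaves open whether $m_\rho$ becomes easy once the equilibria are known, whether it has a closed form, and whether it can be approximated.

There is reason for optimism with two players. The equilibria of a bimatrix game form a finite union of rational polytopes, so the usual questions about them lie in NP. We show that a single measure matching constraint removes this structure: the distance between two joint action distributions can encode any system of polynomial equations. Our contributions are as follows.

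- In Section 4, we prove that evaluating $m_\rho$ is **∃ℝ-complete** in bimatrix games, even when the game has exactly two equilibria and both are given. The problem for general Markov games therefore reduces to the case of two players and one state.
- In Section 5, we construct games in which $m_\rho$ is **not expressible by radicals**, and games with $O(k)$ actions in which $0<m_\rho\le2^{-2^k}$.
- In Section 6, we determine the largest value of $m_\rho$ in large games and prove an **inapproximability bound that is optimal** to first order in $\epsilon$.

## 2 Previous work

**Exploitability in imitation learning.** Tang et al. (2024) showed that exact occupancy matching can leave a large regret. Freihaut et al. (2025a,b) and Viano et al. (2026) give statistical guarantees in terms of concentrability. To our knowledge, the PPAD-hardness statement of Bergerault et al. is the only earlier result on $m_\rho$. Their reduction passes through finding the support of an approximate equilibrium. That step is delicate, since every game has fully mixed approximate equilibria, and we do not rely on it.

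**Decision problems about equilibria.** Gilboa and Zemel (1989) and Conitzer and Sandholm (2008) proved NP-completeness of many bimatrix problems, including the existence of a second equilibrium. Our Lemma 4 adapts the default-action construction of the latter paper, and our NP-hardness proofs follow this tradition. Austrin et al. (2013) and Deligkas et al. (2018) study pairs of approximate equilibria that are far apart.

The ∃ℝ-completeness results that we know for Nash equilibria in strategic form need at least three players (Schaefer and Štefankovič, 2017; Garg et al., 2018; Berthelsen and Hansen, 2022; Hansen and Nie, 2026). So do algebraic universality (Datta, 2003) and the doubly exponential phenomena of Etessami and Yannakakis (2010).

**Geometric hardness.** Gillis and Vavasis (2018) proved that rank-one approximation in the $\ell_1$ norm is NP-hard. Abrahamsen et al. (2022) showed that addition and inversion suffice for ∃ℝ-hardness. We use their theorem and their way of obtaining squares from reciprocals. The main new ingredient here is Lemma 2, which extracts arbitrarily many inversion constraints from one $\ell_1$ distance.

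## 3 Preliminaries

### 3.1 Bimatrix games

A bimatrix game $G=(A,B)$ has rational payoffs in $[-1,1]$, written in binary. It is a Markov game with one state and discount $\gamma=0$. Any other discount multiplies all Nash gaps by $1/(1-\gamma)$.

A policy $\pi=(x,y)$ is a pair of mixed strategies, and its occupancy measure is $xy^\top$. We write
$$d(\pi,\pi')=\|xy^\top-x'y'^\top\|_1=2-2\sum_{a,b}\min(x_ay_b,x'_ay'_b),$$
$$\operatorname{NashGap}(\pi)=\max\Big\{\max_a(Ay)_a-x^\top Ay,\ \max_b(B^\top x)_b-x^\top By\Big\}.$$
Marginalization and the triangle inequality give
$$\max\{\|x-x'\|_1,\|y-y'\|_1\}\le d(\pi,\pi')\le\|x-x'\|_1+\|y-y'\|_1.\tag{1}$$
The left side of (1) is the Behavioral Cloning (BC) error. The Nash gap is 2-Lipschitz for $d$, because the gain from a fixed deviation is linear in $xy^\top$ with coefficients in $[-2,2]$.

### 3.2 The tight lower bound

**Definition 1** (Bergerault et al., 2026). Let $\Pi^E$ be the set of Nash equilibria of $G$. Then
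$$m_\rho(G,\epsilon)=\min\{\operatorname{NashGap}(\pi):\ \pi^E\in\Pi^E,\ d(\pi,\pi^E)=\epsilon\}.$$

The feasible set is compact, and we set $\min\emptyset=\infty$. Thus $m_\rho(G,\epsilon)=0$ exactly when two equilibria are at distance $\epsilon$. For a finite Markov game given by explicit tables, policies are stationary product policies and $d$ is the $\ell_1$ distance between normalized state-action occupancy measures. We define $m_{\mathrm{BC}}$ by replacing $d$ with the BC error.

Throughout, $\epsilon\in(0,2)$ is a fixed rational and $p=1-\epsilon/2$. Appendix A recalls the class ∃ℝ and states the published results that we use.

## 4 The exact complexity of the tight lower bound

This section addresses the following question:

> *How hard is it to evaluate $m_\rho$ when finding equilibria is not the obstacle?*

**Theorem 1.** *The following problems are ∃ℝ-complete.*

*(a) Given a bimatrix game $G$, decide whether $m_\rho(G,\epsilon)=0$.*

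*(b) Given a finite Markov game $G$ and a rational $t$, decide whether $m_\rho(G,\epsilon)\le t$. This remains hard for bimatrix games with exactly two equilibria, both supplied with the input.*

### 4.1 Encoding equations in a measure matching error

Equilibrium conditions can impose linear constraints on each player's strategy separately. We first put polynomial equations in a form that respects this separation.

**Definition 2.** A *reciprocal system* consists of an integer $L\ge2$ and polytopes $U,V\subseteq[1/L,L]^n$ given by rational inequalities. Its residual is
$$\operatorname{res}(u,v)=\sum_{i=1}^n|u_iv_i-1|.$$
It is *solvable* if the residual vanishes somewhere on $U\times V$.

**Lemma 1.** *Given rational polynomials $q_j$ of degree at most two and a closed rational box $Z\subset(0,\infty)^k$, one can build in polynomial time a reciprocal system with the following properties, where $z(u)=(u_1,\dots,u_k)$.*

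*(i) Every common zero of the $q_j$ in $Z$ equals $z(u)$ for some $(u,v)\in U\times V$ with zero residual.*

*(ii) There is a constant $C$ such that all $(u,v)\in U\times V$ satisfy $z(u)\in Z$ and $\max_j|q_j(z(u))|\le C\operatorname{res}(u,v)$.*

The proof is in Appendix B.1.

We want the residual to appear as a distance between rank-one matrices. The terms $|u_iv_i-1|$ can sit on the diagonal, but every other entry also contributes. We cancel those contributions by giving each variable two symmetric companions.

Let $J=[n]\times\{-1,0,1\}$. For $u\in[1/L,L]^n$, define $\hat u\in\mathbb R^J$ by
$$\hat u_{i,0}=u_i,\qquad \hat u_{i,-1}=\hat u_{i,1}=L-u_i/2,$$
and define $\hat v$ likewise. All entries lie in $[1/L,L]$, and each block of three sums to $2L$. With $M=L^2$, define the fixed vectors
$$\bar u_{i,r}=M^{-4i-r},\qquad \bar v_{j,r'}=M^{4j+2r'}.$$
Note that $\bar u\le\hat u$ and $\hat v\le\bar v$ entrywise.

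**Lemma 2.** *There is a number $D$, depending only on $n$ and $L$, such that for all $u,v\in[1/L,L]^n$,*
$$\|\hat u\hat v^\top-\bar u\bar v^\top\|_1=D+\operatorname{res}(u,v).$$

*Proof.* The entry of $\bar u\bar v^\top$ at $((i,r),(j,r'))$ is $M^e$, where $e=4(j-i)+2r'-r$. If $i\ne j$, then $e$ is nonzero and has the sign of $j-i$. If $i=j$, then $e=0$ only for $r=r'=0$. The entries with $e=0$ therefore contribute exactly $\operatorname{res}(u,v)$.

Every entry of $\hat u\hat v^\top$ lies in $[1/M,M]$. So the remaining entries contribute
$$\sum\operatorname{sgn}(e)M^e-\sum\operatorname{sgn}(e)\,\hat u_{i,r}\hat v_{j,r'}.$$
Call the first sum $D$. In the second sum, a block $(i,j)$ with $i\ne j$ contributes $4L^2\operatorname{sgn}(j-i)$, which cancels with block $(j,i)$. In a block $(i,i)$, the map $(r,r')\mapsto(-r,-r')$ preserves $\hat u_{i,r}\hat v_{i,r'}$ and reverses the sign of $e$. Hence the second sum is zero. ∎

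We turn these vectors into strategies by adding three actions $*,\alpha,\beta$:

| strategy | on $J$ | on $*$ | on $\alpha$ | on $\beta$ |
|---|---|---|---|---|
| $x^E$ | $\sigma\bar u$ | $w_1$ | $\alpha_1$ | $0$ |
| $y^E$ | $\sigma\bar v$ | $w_2$ | $\alpha_2$ | $0$ |
| $x(u)$ | $\sigma\hat u$ | $w_1$ | $0$ | $\beta_1$ |
| $y(v)$ | $\sigma\hat v$ | $w_2$ | $0$ | $\beta_2$ |

Write $\pi^E=(x^E,y^E)$ and $\pi(u,v)=(x(u),y(v))$.

**Lemma 3.** *One can compute in polynomial time rationals $\sigma,w_1,w_2\in(0,1)$ and $\alpha_i,\beta_i\ge\epsilon/8$, independent of $u,v$, such that all four rows are probability vectors and*
$$d(\pi^E,\pi(u,v))=\epsilon+\sigma^2\operatorname{res}(u,v),\qquad d(\pi(u,v),\pi(u',v'))\le\epsilon/2.\tag{2}$$

The constants are given in Appendix B.2.

### 4.2 Realizing the policies as equilibria

Let $X,Y$ be polytopes of distributions on two finite sets of *core* actions, and let $F$ be a set of forbidden pairs of core actions. Since probabilities sum to one, each inequality defining $X$ or $Y$ can be written as $\ell(\cdot)\le0$, with $\ell$ linear and coefficients in $[-1,1]$.

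Give each player their core actions, one *check* action for each inequality of the opponent's polytope, and a *default* action $f$. For a rational $\kappa\in(0,1/4]$, the payoffs are:

| | core $b$ | check $\ell'$ | $f$ |
|---|---|---|---|
| core $a$ | $(-\kappa,-\kappa)$ if $(a,b)\in F$, else $(0,0)$ | $(-2\kappa,\kappa\ell'_a)$ | $(0,0)$ |
| check $\ell$ | $(\kappa\ell_b,-2\kappa)$ | $(-\kappa,-\kappa)$ | $(0,0)$ |
| $f$ | $(0,0)$ | $(0,0)$ | $(1,1)$ |

Let $x_{\rm ch},y_{\rm ch}$ be the total probabilities of check actions, and put $\psi(s,s')=s(1-s')+s'(1-s)$.

**Lemma 4.** *Every policy of this game satisfies*
$$2\operatorname{NashGap}(x,y)\ge\psi(x_f,y_f)+\kappa\Big[x_{\rm ch}(1-y_f)+y_{\rm ch}(1-x_f)+2\sum_{(a,b)\in F}x_ay_b\Big].\tag{3}$$
*Its equilibria are $\pi^f=(f,f)$ and the pairs in $X\times Y$ that give $F$ probability zero.*

*Proof.* Deviating to $f$ earns the two players $y_f$ and $x_f$. So twice the Nash gap is at least $x_f+y_f-x^\top(A+B)y$, and the table gives (3).

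At an equilibrium, every term on the right of (3) vanishes. Thus $x_f=y_f\in\{0,1\}$, and $\pi^f$ is indeed an equilibrium. If $x_f=y_f=0$, only core actions are played, $F$ is avoided, and both payoffs are zero. Against such a policy, core and default deviations earn at most zero. The check deviations all earn at most zero exactly when $x\in X$ and $y\in Y$. ∎

For a reciprocal system with $U,V$ nonempty, let $G_{U,V}$ be this game with $\kappa=1/4$ and
$$X=\operatorname{conv}(\{x^E\}\cup x(U)),\quad Y=\operatorname{conv}(\{y^E\}\cup y(V)),\quad F=\{(\alpha,\beta),(\beta,\alpha)\}.$$

**Lemma 5.** *The game $G_{U,V}$ and an integer $K\ge1$ can be computed in polynomial time so that:*

*(i) the equilibria are $\pi^f$, $\pi^E$ and the policies $\pi(u,v)$ with $(u,v)\in U\times V$;*

*(ii) every policy $\pi$ is within distance $K\operatorname{NashGap}(\pi)$ of an equilibrium.*

The proof is in Appendix B.3. Note that $\pi^f$ is at distance 2 from every other equilibrium.

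A small penalty removes the equilibria $\pi(u,v)$ while keeping their influence on $m_\rho$. Let $a$ be either $\beta$ or $(1,0)\in J$, and put $c(\pi)=x_ay_\beta$. For a rational $\lambda$ with $0<\lambda K<\min(\epsilon,2-\epsilon)$, let $G^\lambda$ be $G_{U,V}$ with both payoffs in cell $(a,\beta)$ lowered from $0$ to $-\lambda$.

**Lemma 6.** *The equilibria of $G^\lambda$ are exactly $\pi^f$ and $\pi^E$. Moreover:*

*(i) if $(u,v)\in U\times V$ has zero residual, then $m_\rho(G^\lambda,\epsilon)\le\lambda c(\pi(u,v))$;*

*(ii) if $m_\rho(G^\lambda,\epsilon)\le\lambda$, then there are $g\ge0$ and $(u,v)\in U\times V$ with*
$$\sigma^2\operatorname{res}(u,v)\le Kg,\qquad m_\rho(G^\lambda,\epsilon)\ge\lambda c(\pi(u,v))+(1-\lambda K)g.$$

*Proof.* The default weakly dominates every core action, so the penalty leaves best-response values unchanged. Hence
$$\operatorname{NashGap}_{G^\lambda}=\operatorname{NashGap}_{G_{U,V}}+\lambda c.$$
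The function $c$ is nonnegative, vanishes at $\pi^f$ and $\pi^E$, and is positive at every $\pi(u,v)$. This identifies the equilibria, and (i) follows from (2).

For (ii), let the minimum be attained by $\pi$, at distance $\epsilon$ from an expert $\pi^0\in\{\pi^f,\pi^E\}$. Let $g\le\lambda$ be the Nash gap of $\pi$ in $G_{U,V}$. Some equilibrium $\pi'$ of $G_{U,V}$ has $d(\pi,\pi')\le Kg$. Then $|d(\pi^0,\pi')-\epsilon|\le Kg$, so $d(\pi^0,\pi')$ is neither 0 nor 2. This forces $\pi^0=\pi^E$ and $\pi'=\pi(u,v)$ for some $(u,v)$. The first inequality follows from (2), and the second from $c(\pi)\ge c(\pi')-Kg$. ∎

### 4.3 Proof of Theorem 1

Membership in ∃ℝ is shown in Appendix C.1. For hardness, apply Lemma 1 to an instance of ETR-INV (Appendix A). The resulting system is solvable exactly when the instance is. If $U$ or $V$ is empty, replace the system by the unsolvable one $U=\{1\}$, $V=\{2\}$.

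(a) By Lemma 5 and (2), the only pairs of equilibria of $G_{U,V}$ at distance $\epsilon$ are $\{\pi^E,\pi(u,v)\}$ with $\operatorname{res}(u,v)=0$. So $m_\rho(G_{U,V},\epsilon)=0$ exactly when the system is solvable.

(b) Use $G^\lambda$ with $a=\beta$, $\lambda=\min(\epsilon,2-\epsilon)/(2K)$ and $t=\lambda\beta_1\beta_2$. Then $\lambda c(\pi(u,v))=t$ for all $(u,v)$. If the system is solvable, Lemma 6(i) gives $m_\rho\le t$. Conversely, if $m_\rho\le t$, Lemma 6(ii) and $\lambda K<1$ force $g=0$, and hence zero residual. ∎

The same games give a statement without the equality constraint of Definition 1. It concerns the accuracy needed to tell an expert apart from all other equilibria.

**Corollary 1.** *Given a bimatrix game and an equilibrium $\pi^E$, it is ∃ℝ-complete to decide whether another equilibrium lies within distance $\epsilon$ of $\pi^E$.*

*Proof.* Hardness follows from Lemma 5(i) and (2). Membership is as in Appendix C.1. ∎

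### 4.4 The role of general-sum payoffs and of measure matching

Unless NP = ∃ℝ, Theorem 1(a) needs both features.

**Proposition 1.** *Deciding $m_\rho(G,\epsilon)=0$ in zero-sum bimatrix games is NP-complete. Deciding $m_{\mathrm{BC}}(G,\epsilon)=0$ in general bimatrix games is NP-complete.*

The proof is in Appendix B.4.

## 5 On the absence of closed forms

The two results of this section need no complexity assumption.

**Theorem 2.** *For every real algebraic $\xi>0$, there is a bimatrix game with exactly two equilibria in which $m_\rho(G,\epsilon)$ is a positive rational multiple of $\xi$.*

*Proof.* Let $q(z)=\sum_{i=0}^k c_iz^i$ be the minimal polynomial of $\xi$. Choose rationals $0<l<h$ such that $\xi$ is its only root in $[l,h]$. Apply Lemma 1 to
$$z_{i+1}=z_1z_i\ \ (1\le i<k),\qquad c_0+\sum_{i=1}^kc_iz_i=0,\qquad z_i\in[l^i,h^i].$$
The system has a solution with $u_1=\xi$. By Lemma 1(ii) and induction, $|u_i-u_1^i|=O(\operatorname{res}(u,v))$ for $i\le k$, so $|q(u_1)|=O(\operatorname{res}(u,v))$. The root $\xi$ is simple, so the polynomial $q(z)/(z-\xi)$ has no zero in $[l,h]$. Hence, for some constant $C'$,
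$$|u_1-\xi|\le C'\operatorname{res}(u,v)\quad\text{on }U\times V.$$

Use $G^\lambda$ with $a=(1,0)$, so that $c(\pi(u,v))=\sigma\beta_2u_1$. Lemma 6(i) gives $m_\rho\le\lambda\sigma\beta_2\xi\le\lambda$. Lemma 6(ii) then gives
$$m_\rho\ge\lambda\sigma\beta_2\xi+\big(1-\lambda K-\lambda C'K/\sigma\big)g.$$
The constants $K,C',\sigma$ do not depend on $\lambda$. For small rational $\lambda$ we obtain $m_\rho=\lambda\sigma\beta_2\xi$. ∎

Take for $\xi$ the real root of $z^5-z-1$, whose Galois group is $S_5$. It follows that no formula built from the payoffs and $\epsilon$ using rational constants, arithmetic, radicals, and finite minima and maxima can express $m_\rho$. Nor can any finite enumeration of supports followed by rational linear programs.

**Theorem 3.** *For every $k$, there is a bimatrix game with $O(k)$ actions and description length polynomial in $k$ such that $0<m_\rho(G,\epsilon)\le2^{-2^k}$.*

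*Proof outline.* Repeated squaring gives an unsolvable reciprocal system with a doubly exponentially small residual. By (2), some equilibrium is barely more than $\epsilon$ away from $\pi^E$. Moving it slightly toward $\pi^E$ gives the required policy. See Appendix B.5 for the full proof. ∎

## 6 Optimal inapproximability for small errors

The differences between the instances above are tiny, so one may still hope for useful approximations. To judge an approximation, we first need the range of $m_\rho$. Let
$$\phi(\epsilon)=2(1-\sqrt p)=\epsilon/2+O(\epsilon^2).$$

**Theorem 4.** *If both players of a bimatrix game have at least $N\ge2/p$ actions, then*
$$m_\rho(G,\epsilon)\le2\big(1-\sqrt{p-2/N}\big)=\phi(\epsilon)+O_\epsilon(1/N).$$
*For every $N\ge2$, some $N\times N$ game has $m_\rho(G,\epsilon)=\phi(\epsilon)$.*

*Proof outline.* We force both players to put a small mass on actions that the expert rarely uses, and let the remaining mass best-respond. The difficulty is that the expert reached by removing this perturbation may depend on the forced actions. We therefore follow one path of perturbations through all pairs of actions and apply Browder's theorem. See Appendix C.2 for the full proof. ∎

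For small $\epsilon$, it is hard even to distinguish the two ends of this range.

**Theorem 5.** *Fix $\eta\in(0,1)$ and $N$. On bimatrix games with at least $N$ actions per player, it is NP-hard to distinguish*
$$m_\rho(G,\epsilon)=0\qquad\text{from}\qquad m_\rho(G,\epsilon)\ge(1-\eta)\sqrt{1-\epsilon/2}\;\phi(\epsilon).$$

*Proof.* Take a Set Splitting instance on $[k]$, padded with unused elements so that $k\ge N$. Apply Lemma 4 with $\kappa\le\eta/2$. The row player has two core actions for each element, and the column player has one. The polytopes $X,Y$ require mass at least $1/k$ on each set of the instance. The set $F$ consists of the pairs of actions that represent the same element.

Suppose a splitting exists. The uniform distributions on its two parts form an equilibrium, however the row player divides mass between copies. Moving a fraction $\epsilon/2$ from the first copies to the second gives two equilibria at distance $\epsilon$.

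Suppose no splitting exists. An equilibrium other than $\pi^f$ would give two disjoint sets that each meet every set of the instance, and hence a splitting. So $\pi^f$ is the only equilibrium. A policy at distance $\epsilon$ from it has $x_fy_f=p$, and (3) gives
$$\operatorname{NashGap}(x,y)\ge\tfrac12(x_f+y_f)-p\ge\sqrt p-p.$$
Finally, rescale the payoffs affinely from $[-2\kappa,1]$ to $[-1,1]$. This multiplies Nash gaps by $2/(1+2\kappa)\ge2(1-\eta)$. ∎

**Corollary 2.** *Unless P = NP, every tractable lower bound on $m_\rho(\cdot,\epsilon)$ is at most zero on infinitely many games with $m_\rho\ge(1-\eta)\sqrt p\,\phi(\epsilon)$. Also, no polynomial-time estimate has additive error bounded by a constant smaller than $\sqrt p\,\phi(\epsilon)/2$.*

*Proof.* Otherwise the bound or the estimate would decide the problem of Theorem 5, in the second case for small enough $\eta$. ∎

By Theorem 4, the constant estimate $\phi(\epsilon)/2$ has error at most $\phi(\epsilon)/2+O_\epsilon(1/N)$. Unless P = NP, the best worst-case error achievable in polynomial time on large games is therefore $\epsilon/4+O(\epsilon^2)$. It is achieved without reading the game.

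## 7 Conclusion

Evaluating the tight Nash gap lower bound is as hard as solving real polynomial systems, even with one state, two players and known equilibria. The difficulty comes from measuring the error on joint actions. In large games and to first order in $\epsilon$, no efficient approximation improves on a constant guess in the worst case, unless P = NP.

Our ∃ℝ reduction uses payoffs with polynomially many bits and at least two equilibria. We leave open whether it extends to win-lose games or to games with a unique equilibrium. We also leave open the exact approximation threshold for large $\epsilon$, where Theorems 4 and 5 differ by the factor $\sqrt{1-\epsilon/2}$.

## References

- M. Abrahamsen, A. Adamaszek, T. Miltzow. The art gallery problem is ∃ℝ-complete. *J. ACM*, 2022.
- P. Austrin, M. Braverman, E. Chlamtáč. Inapproximability of NP-complete variants of Nash equilibrium. *Theory of Computing*, 2013.
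- A. Bergerault, V. Cevher, N. Mehr. Matching multiple experts: on the exploitability of multi-agent imitation learning. arXiv:2602.21020, 2026.
- M. Berthelsen, K. A. Hansen. On the computational complexity of decision problems about multi-player Nash equilibria. *Theory Comput. Syst.*, 2022.
- F. Browder. On continuity of fixed points under deformations of continuous mappings. *Summa Brasil. Math.*, 1960.
- V. Conitzer, T. Sandholm. New complexity results about Nash equilibria. *Games Econ. Behav.*, 2008.
- R. Datta. Universality of Nash equilibria. *Math. Oper. Res.*, 2003.
- A. Deligkas, J. Fearnley, R. Savani. Inapproximability results for constrained approximate Nash equilibria. *Inf. Comput.*, 2018.
- K. Etessami, M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.*, 2010.
- T. Freihaut, L. Viano, V. Cevher, M. Geist, G. Ramponi. Learning equilibria from data: provably efficient multi-agent imitation learning. arXiv:2505.17610, 2025a.
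- T. Freihaut, L. Viano, E. Nevali, V. Cevher, M. Geist, G. Ramponi. Rate optimal learning of equilibria from data. arXiv:2510.09325, 2025b.
- M. Garey, D. Johnson. *Computers and Intractability*. Freeman, 1979.
- J. Garg, R. Mehta, V. Vazirani, S. Yazdanbod. ∃ℝ-completeness for decision versions of multi-player (symmetric) Nash equilibria. *ACM Trans. Econ. Comput.*, 2018.
- I. Gilboa, E. Zemel. Nash and correlated equilibria: some complexity considerations. *Games Econ. Behav.*, 1989.
- N. Gillis, S. Vavasis. On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. *Math. Oper. Res.*, 2018.
- K. A. Hansen, X. Nie. On existence and computational complexity of quasi-strict equilibria. arXiv:2611.06350, 2026.
- A. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.
- M. Schaefer, D. Štefankovič. Fixed points, Nash equilibria, and the existential theory of the reals. *Theory Comput. Syst.*, 2017.
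- A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
- R. Selten. Reexamination of the perfectness concept for equilibrium points in extensive games. *Int. J. Game Theory*, 1975.
- J. Tang, G. Swamy, F. Fang, Z. S. Wu. Multi-agent imitation learning: value is easy, regret is hard. *NeurIPS*, 2024.
- L. Viano, T. Freihaut, E. Nevali, V. Cevher, M. Geist, G. Ramponi. Multi-agent imitation learning with function approximation: linear Markov games and beyond. arXiv:2602.22810, 2026.

## A Additional background

The class ∃ℝ consists of the decision problems that reduce in polynomial time to real solvability of systems of polynomial equations and inequalities with integer coefficients. It satisfies NP ⊆ ∃ℝ ⊆ PSPACE (see Schaefer and Štefankovič, 2017). We use four published results.

**ETR-INV** (Abrahamsen et al., 2022). It is ∃ℝ-complete to decide whether equations of the forms $z_i=1$, $z_i+z_j=z_l$ and $z_iz_j=1$ have a common solution in $[1/2,2]^k$.

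**Set Splitting** (Garey and Johnson, 1979, problem SP4). Given a nonempty family of subsets of $[k]$, each of size at least two, it is NP-complete to decide whether $[k]$ can be partitioned into two parts that both meet every set.

**Hoffman's bound** (Hoffman, 1952; Schrijver, 1986, Chapter 10). Let $\{w:Hw\le h\}$ be nonempty, with $H$ rational. A point violating each inequality by at most $g$ is within $\ell_1$ distance $K_Hg$ of this set. Here $\log K_H$ is bounded by a fixed polynomial in the encoding length of $H$.

**Browder's theorem** (Browder, 1960). Let $W\subset\mathbb R^k$ be nonempty, compact and convex, and let $\Phi:[0,1]\times W\to W$ be continuous. Then $\{(\tau,w):\Phi(\tau,w)=w\}$ has a connected subset whose projection to the first coordinate is $[0,1]$.

## B Proofs of hardness results

### B.1 Proof of Lemma 1

Using $2z_iz_j=(z_i+z_j)^2-z_i^2-z_j^2$, write each $q_j$ as an affine function of $z$ and of squares $h(z)^2$, where each form $h$ is a variable or a sum of two variables. Choose an integer $L\ge2$ such that all $z_i$, $h$, $h+1$ and $h^2+h$ lie in $[1/L,L]$ on $Z$.

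The coordinates are $1,\dots,k$, together with $(h,1),(h,2),(h,3)$ for each form $h$ that occurs. Write $z=z(u)$. Inside $[1/L,L]^n$, define:

- $U$ by $z\in Z$, $u_{h,1}=h(z)$, $u_{h,2}=h(z)+1$, and the equations $q_j=0$ with every $h(z)^2$ replaced by $u_{h,3}-h(z)$;
- $V$ by $v_{h,3}=v_{h,1}-v_{h,2}$.

All these constraints are linear.

(i) Given a common zero $z$, set $u_{h,3}=h(z)^2+h(z)$, and let $v$ be the entrywise reciprocal of $u$. Then $u\in U$, and $v\in V$ because $\frac1{h^2+h}=\frac1h-\frac1{h+1}$.

(ii) For every coordinate, $|v_i-1/u_i|\le L|u_iv_i-1|$. The constraint defining $V$ therefore gives
$$\Big|\frac1{u_{h,3}}-\frac1{h(z)^2+h(z)}\Big|\le L\operatorname{res}(u,v).$$
Both denominators are at most $L$, so $|u_{h,3}-h(z)-h(z)^2|\le L^3\operatorname{res}(u,v)$. Substituting in the linearized equations proves the claim. ∎

### B.2 Proof of Lemma 3

Since $\min(s,s')=(s+s'-|s-s'|)/2$ and $\|\hat u\|_1=\|\hat v\|_1=2Ln$, Lemma 2 gives
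$$\sum_{a,b\in J}\min(\hat u_a\hat v_b,\bar u_a\bar v_b)=\Omega-\tfrac12\operatorname{res}(u,v).$$
Here $\Omega$ is the value of the left side at $u=v=(1,\dots,1)$, so $0\le\Omega\le(2Ln)^2$. Set
$$\theta=\frac{p\epsilon}8,\qquad\sigma=\frac{\theta}{\|\bar v\|_1},\qquad w_2=1-\frac\epsilon4,\qquad w_1=\frac{p-\sigma w_2\|\bar u\|_1-\sigma^2\Omega}{w_2+2Ln\sigma}.$$

Because $\|\bar u\|_1\le2Ln\le\|\bar v\|_1$, each of the four strategies has mass at most $\theta$ on $J$. The numerator of $w_1$ is at least $p-\theta-\theta^2>0$. Also $w_1\le p/w_2\le w_2$. Let $\alpha_i,\beta_i$ be the masses that complete each row to one. They do not depend on $u,v$, and they are at least $\epsilon/4-\theta\ge\epsilon/8$.

Now sum the entrywise minima of the occupancy measures of $\pi^E$ and $\pi(u,v)$. Pairs involving $\alpha$ or $\beta$ contribute zero. Using $\bar u\le\hat u$ and $\hat v\le\bar v$, the other pairs contribute
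$$w_1w_2+2Ln\sigma w_1+\sigma w_2\|\bar u\|_1+\sigma^2\big(\Omega-\tfrac12\operatorname{res}(u,v)\big)=p-\tfrac12\sigma^2\operatorname{res}(u,v).$$
This is the first identity in (2). The policies $\pi(u,v)$ and $\pi(u',v')$ differ only on $J$, so (1) bounds their distance by $4\theta\le\epsilon/2$. All the numbers have bit length polynomial in $n$ and $\log L$. ∎

### B.3 Proof of Lemma 5

The map $u\mapsto x(u)$ is affine and $u_i=x(u)_{i,0}/\sigma$. So $x(U)$ has an explicit description $\{w:Hw\le h\}$. It is nonempty and bounded, hence $\{w:Hw\le sh\}=s\,x(U)$ for every $s\ge0$. With $s=x_\beta/\beta_1$, the polytope $X$ is therefore described by the linear inequalities
$$0\le s\le1,\qquad H\big(x-(1-s)x^E\big)\le sh.$$
The same holds for $Y$, with $s'=y_\beta/\beta_2$. Thus the game can be built in polynomial time.

(i) A pair in $X\times Y$ has the form
$$x=(1-s)x^E+s\,x(u),\qquad y=(1-s')y^E+s'y(v).$$
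It gives $F$ probability
$$\alpha_1\beta_2(1-s)s'+\beta_1\alpha_2\,s(1-s')\ge(\epsilon/8)^2\psi(s,s').\tag{4}$$
The left side vanishes exactly when $s=s'\in\{0,1\}$. Lemma 4 gives the claim.

(ii) For $s,s'\in[0,1]$, the inequality $4ss'\le(s+s')^2$ gives
$$\psi(s,s')\ge\tfrac12(s+s')(2-s-s')\ge\tfrac12\min(s+s',\,2-s-s').\tag{5}$$
Let $g=\operatorname{NashGap}(x,y)$. Taking $K\ge16$, we may assume $g\le1/8$. By (3) and (5), either $2-x_f-y_f\le4g$ or $x_f+y_f\le4g$. In the first case, (1) gives $d(\pi,\pi^f)\le8g$.

In the second case, $1-x_f$ and $1-y_f$ are at least $1/2$. By (3), the masses $x_{\rm ch},y_{\rm ch}$ and the probability of $F$ are $O(g)$. The row player's payoff is at most $x_f+x_{\rm ch}=O(g)$.

A check $\ell$ would earn that player $\kappa\ell(y_{\rm core})-\kappa y_{\rm ch}$, where $y_{\rm core}$ is the restriction of $y$ to core actions. Hence $\ell(y_{\rm core})\le O(g)$ for every check. The vector $y_{\rm core}$ is nonnegative and has mass $1-O(g)$. By Hoffman's bound, $y$ is within $O(g)$ of some $y'\in Y$. Symmetrically, $x$ is within $O(g)$ of some $x'\in X$.

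The pair $(x',y')$ gives $F$ probability $O(g)$. By (4) and (5), its parameters $(s,s')$ are within $O(g)$ of $(0,0)$ or $(1,1)$. So it is within $O(g)$ of $\pi^E$ or of some $\pi(u,v)$.

Each implied constant is at most $2^{Q}$, where $Q$ is a fixed polynomial in the encoding length of the game. A valid $K$ can thus be written down in polynomial time. ∎

### B.4 Proof of Proposition 1

*Membership.* For $m_{\mathrm{BC}}$, guess the supports of two equilibria, the signs of their coordinate differences, and the player attaining the BC error. What remains is a linear feasibility problem.

In a zero-sum game, the equilibria form a product of two polytopes. By connectedness, $m_\rho=0$ exactly when two equilibria are at distance at least $\epsilon$. The distance is convex in each of the four strategies separately, so its maximum is attained at vertices. These give a certificate of polynomial size.

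*Hardness.* Given a Set Splitting instance, let the row actions be $[k]\cup\{*\}$. Let $X$ be the set of distributions with
$$x_*\ge p,\qquad x(S)\ge(1-p)/k\quad\text{for every set }S\text{ of the instance}.$$
Form a zero-sum game with one zero column and, for each inequality, one column that pays the row player its slack.

Spreading mass $\frac34(1-p)$ uniformly on $[k]$, with the rest on $*$, makes all slacks positive. So the value is zero, the zero column is the column player's only optimal strategy, and $X$ is the row player's optimal set. Both errors between two equilibria then equal $\|x-x'\|_1$.

Since $\min(x_*,x'_*)\ge p$, the equality $\|x-x'\|_1=\epsilon$ forces disjoint supports inside $[k]$, which yields a splitting. Conversely, given a splitting, put mass $p$ on $*$ and spread the rest uniformly on either part. The two strategies lie in $X$ and are at distance $\epsilon$. ∎

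### B.5 Proof of Theorem 3

Apply the construction of Appendix B.1, with $L=6$, to
$$z_0=\tfrac32,\qquad z_{i+1}-1=(z_i-1)^2\ \ (0\le i<k),\qquad z_k=1,\qquad z\in[1,2]^{k+1}.$$
There are $O(k)$ coordinates and constraints. The system is unsolvable, since the recursion forces $z_k=1+2^{-2^k}$.

Take $z_i=1+2^{-2^i}$ for $i<k$ and $z_k=1$, and form $u,v$ as in the proof of Lemma 1(i). Then lower the single coordinate $u_{h,3}$ with $h=z_{k-1}$ by $2^{-2^k}$. This satisfies the last linearized recursion equation and preserves all other constraints. So $(u,v)\in U\times V$ and $\operatorname{res}(u,v)\le2^{-2^k}$.

In $G_{U,V}$ we have $m_\rho>0$, by the proof of Theorem 1(a). Write $\pi=(x,y)=\pi(u,v)$ and $d(\pi,\pi^E)=\epsilon+\tau$, where $0<\tau\le2^{-2^k}$. Let
$$\pi_s=\big((1-s)x+sx^E,\ (1-s)y+sy^E\big).$$
Expanding the occupancy measure of $\pi_s$ and using (1),
$$d(\pi_s,\pi^E)\le\big((1-s)^2+2s(1-s)\big)(\epsilon+\tau)=(1-s^2)(\epsilon+\tau).$$
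By continuity, $d(\pi_s,\pi^E)=\epsilon$ for some $s\le\sqrt{\tau/(\epsilon+\tau)}$. Since $\pi$ is an equilibrium,
$$m_\rho\le\operatorname{NashGap}(\pi_s)\le2d(\pi_s,\pi)\le8s\le8\epsilon^{-1/2}\,2^{-2^{k-1}}.$$
Increasing $k$ by a constant depending on $\epsilon$ gives the statement. ∎

## C Proofs of upper bounds

### C.1 Membership in ∃ℝ

Consider a Markov game with transitions $P$, rewards $r_i$, initial distribution $\nu_0$ and discount $\gamma$. The occupancy measure of a product policy $\pi$ is the unique solution of the polynomial equations
$$\rho(s,a)=\mu(s)\prod_i\pi_i(a_i|s),\qquad\mu(s')=(1-\gamma)\nu_0(s')+\gamma\sum_{s,a}\rho(s,a)P(s'|s,a).$$

By the linear programming characterization of optimal values in an MDP, $\operatorname{NashGap}(\pi)\le t$ holds exactly when there are vectors $W_i$ such that, for all $i,s,a_i$,
$$W_i(s)\ge\sum_{a_{-i}}\pi_{-i}(a_{-i}|s)\Big[r_i(s,a)+\gamma\sum_{s'}P(s'|s,a)W_i(s')\Big],\qquad\langle\nu_0,W_i\rangle\le\frac{\langle\rho,r_i\rangle}{1-\gamma}+t.$$

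Write these conditions for $\pi$ with threshold $t$, and for $\pi^E$ with threshold $0$. Add variables $e_{s,a}\ge0$ with $e_{s,a}^2=(\rho(s,a)-\rho^E(s,a))^2$ and $\sum e_{s,a}=\epsilon$. The resulting system has polynomial size and is solvable exactly when $m_\rho\le t$. ∎

### C.2 Proof of Theorem 4

We use forced trembles in the sense of Selten (1975). Let $\omega=1-\sqrt{p-2/N}$. Consider pairs $(\ell,\ell')$ of nonnegative vectors on the two action sets, each of mass at most $\omega$. Choose a continuous path of such pairs, indexed by $\tau\in[0,1]$, that passes through $(0,0)$ and through $(\omega e_a,\omega e_b)$ for every pair of actions $(a,b)$.

For mixed strategies $z,z'$, put
$$x=\ell(\tau)+(1-\|\ell(\tau)\|_1)z,\qquad y=\ell'(\tau)+(1-\|\ell'(\tau)\|_1)z',$$
$$\Phi(\tau,z,z')=\big(\operatorname{proj}(z+Ay),\ \operatorname{proj}(z'+B^\top x)\big),$$
where $\operatorname{proj}$ is Euclidean projection onto the simplex. At a fixed point, $z$ is a best response to $y$ and $z'$ is a best response to $x$. Only the forced mass incurs regret, so $\operatorname{NashGap}(x,y)\le2\omega$.

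Apply Browder's theorem and map its connected set to the policies $(x,y)$. This gives a connected set $\mathcal K$ of policies with Nash gap at most $2\omega$. It contains an exact equilibrium $\pi^E$ and, for every $(a,b)$, a policy with $x_a,y_b\ge\omega$.

Choose actions $a,b$ that each have probability at most $1/N$ under $\pi^E$, and let $\pi\in\mathcal K$ be the corresponding policy. The event that neither is played has probability at least $1-2/N$ under $\pi^E$, and at most $(1-\omega)^2=p-2/N$ under $\pi$. So $d(\pi,\pi^E)\ge2(1-p)=\epsilon$. By connectedness, some policy in $\mathcal K$ is at distance exactly $\epsilon$ from $\pi^E$. Hence $m_\rho\le2\omega$.

For tightness, let each player earn $1$ for playing their first action and $-1$ otherwise. The unique equilibrium plays the first actions. A policy at distance $\epsilon$ from it has $x_1y_1=p$ and Nash gap $2(1-\min(x_1,y_1))$. The minimum is attained at $x_1=y_1=\sqrt p$ and equals $\phi(\epsilon)$. ∎
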